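# Escaping a Local Minimum with a Large Learning Rate: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohtashami, Jaggi and Stich describe a class of non-convex functions on which gradient descent (GD) with a small learning rate can converge to a local minimum, while GD with a large learning rate almost surely converges to the global one. Their proof relies on a volume estimate for the iterated gradient map. We replace it by a count: for each $k$, at most one starting point fails by first entering the sharp region at step $k$. The proof is elementary, keeps the original constants and leaves only countably many exceptional starting points. It also lets the gradient jump at the boundary of the sharp region. This matters because, as we show with the intermediate value theorem, the original class is empty as literally defined. Explicit examples show that our version is not vacuous.

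## 1 Introduction

Large initial learning rates often give better neural networks [1]. One explanation is that long steps prevent GD from settling in sharp minima. Mohtashami, Jaggi and Stich [2, Theorem 1] formalize this for a landscape that pulls strongly toward a local minimum $x^\dagger$ inside a region $M$, and gently toward the global minimum $x_\star$ outside it.

The delicate point is that GD might land exactly on $x^\dagger$. In [2] this is excluded by viewing the GD update as a diffeomorphism, bounding the Jacobian determinants of its iterates, and changing variables. That argument uses second derivatives. It also requires a learning rate of at most $1/(2L)$, where $L$ is a smoothness constant, although the theorem allows rates as large as $1/L$.

In this work we remove these tools and the restrictions that come with them. Our contributions are:

- Giving a short, self-contained proof of the theorem, in which counting replaces the volume estimate and "almost every starting point" becomes "all but countably many".
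- Showing that global smoothness contradicts the other hypotheses of [2]. This alone proves the literal statement in a few lines, and it is why our counting proof avoids that hypothesis.
- Providing examples in every dimension, including a globally smooth one, where the two learning rates select different minima.

## 2 Related Work

The closest work is [2], and we know of no other proof of its main theorem. We keep its geometric picture: GD contracts outside $M$, expands inside $M$, and after leaving is too close to $x_\star$ to return. The separation condition and the use of the first visit to $M$ also come from there. None of its lemmas is used. Its results on avoiding regions and on stochastic noise are outside our scope.

Lee et al. [3] prove that GD avoids strict saddles by pulling a null set back through the update map. We borrow the one-line injectivity argument that opens their proof that this map is a diffeomorphism. Ahn et al. [4] show that GD almost never converges to a minimum that is too sharp, assuming that preimages of null sets are null. Crăciun and Ghoshdastidar [5] verify that assumption for families of neural networks. In our setting only one point has to be pulled back, so injectivity suffices.

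Contraction under one-point strong convexity is standard; see, for example, Kleinberg et al. [6]. Escape from a strongly convex neighborhood by large steps also appears in Yue et al. [7]. Our smooth example uses the classical argument that the non-escaping set of a steep tent map is null.

## 3 Main Results

**Escaping From All but Countably Many Starting Points.** We first describe the result in words. The precise version is in Section 4.1.

**Theorem 1 (Informal).** *Suppose a sharp region around $x^\dagger$ lies far enough from $x_\star$, and the rest of the landscape pulls toward $x_\star$. Then:*

1. *With a large learning rate, at most countably many starting points fail to converge to $x_\star$.*
2. *With a small learning rate, starting points near $x^\dagger$ converge to $x^\dagger$.*

**The Role of Global Smoothness.** On the segment joining two minima of a smooth function, the slope must pass through zero. The hypotheses of [2] leave no room for this. Section 4.2 makes the observation precise and derives the original statement in full. It also shows that the phenomenon described in [2] does occur for smooth functions.

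## 4 Theoretical Analysis

GD with learning rate $\gamma$ iterates the map $g(x)=x-\gamma\nabla f(x)$ on $\mathbb R^d$. We allow $f$ to be defined piecewise, in which case $\nabla f(x)$ is the gradient of the piece to which $x$ is assigned. The proof of Theorem 1 treats $\nabla f$ as an arbitrary vector field.

**Definition 1 (Smoothness).** We call $f$ *$L$-smooth over $S$* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in S$.

**Definition 2 (One-point strong convexity).** For $\mu>0$, we call $f$ *$\mu$-OPSC toward $z$ over $S$* if $\langle\nabla f(x),x-z\rangle\ge\mu\|x-z\|^2$ for all $x\in S$.

### 4.1 Escaping From the Sharp Region

Let $M$ be a set of diameter $r<\infty$. Let $x^\dagger\in M$ and $x_\star\notin M$ be zeros of $\nabla f$, and put $D=\|x^\dagger-x_\star\|$. We assume:

- **(A1)** Over $M$, $f$ is $L_g$-smooth and $\mu^\dagger$-OPSC toward $x^\dagger$.
- **(A2)** Over $\mathbb R^d\setminus M$, $f$ is $L$-smooth and $\mu_\star$-OPSC toward $x_\star$.
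- **(A3)** The large learning rate satisfies $2/\mu^\dagger<\gamma\le\mu_\star/L^2$. With $q=\sqrt{1-\gamma\mu_\star}<1$ and $K=\sqrt{\gamma^2L_g^2-3}$,

$$D\ge r\,\frac{1+Kq}{1-q},\qquad\text{equivalently}\qquad q(D+Kr)\le D-r. \tag{1}$$

These are the constants of [2, Appendix D], where $L_g$ is called $L_{\rm global}$. Our one lemma is deterministic and is proved in Appendix A.

**Lemma 1.** *Assume (A1)–(A3). A trajectory with learning rate $\gamma$ converges to $x_\star$ if it never visits $M$, or if it visits $M\setminus\{x^\dagger\}$.*

A failing trajectory must therefore enter $M$ exactly at $x^\dagger$. Appendix B counts these trajectories and obtains the theorem.

**Theorem 1 (Formal).** *Assume (A1)–(A3).*

1. *GD with learning rate $\gamma$ converges to $x_\star$ from all but countably many starting points. Hence it does so almost surely under every initial distribution without atoms.*
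2. *GD with learning rate $0<\eta\le\mu^\dagger/L_g^2$ converges to $x^\dagger$ along every trajectory that stays in $M$. This includes every trajectory starting in a ball centered at $x^\dagger$ and contained in $M$.*

Appendix E gives a function satisfying (A1)–(A3), for which "countably many" cannot be improved to "finitely many".

### 4.2 Recovering the Original Statement

The class $C_l$ of [2] consists of functions with a local minimum $x^\dagger$ and a different global minimum $x_\star$ that satisfy (A1)–(A3) and, in addition, are $L_g$-smooth over all of $\mathbb R^d$, with $L<L_g$. The condition $x_\star\notin M$ is automatic there, because (A1) allows only one critical point in $M$. Appendix C proves that the additional hypothesis cannot be met.

**Proposition 2.** *Let $x^\dagger\ne x_\star$ be critical points of a continuously differentiable $f$. There is no set $M$ such that $f$ is OPSC toward $x^\dagger$ over $M$ and OPSC toward $x_\star$ over its complement. In particular, $C_l$ is empty.*

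**Corollary 1 (Theorem 1 of [2]).** *Let $f\in C_l$. With learning rate $\gamma$ and random initialization on any set of positive Lebesgue measure, GD converges to $x_\star$ almost surely. With learning rate $0<\eta<\mu^\dagger/L_g^2$ and random initialization in $M$, it converges to $x^\dagger$.*

Proposition 2 proves the whole corollary by itself, but says nothing about GD. Theorem 1 supplies the content, and its proof does not use Proposition 2. Part 1 contains the first claim. Part 2 gives the second whenever small steps preserve $M$, which the proof in [2] tacitly assumes. For arbitrary $M$, the second claim rests on Proposition 2: Appendix D shows that it is false under (A1)–(A3) alone.

The informal version of the theorem in [2] asserts that functions with both behaviors exist. This is true even among globally smooth functions, as we verify in Appendix F.

**Proposition 3.** *In every dimension there is a globally $8$-smooth function with a global minimum $x_\star$ and a non-global local minimum $x^\dagger$ such that the following holds. For learning rates in $[1/2,1]$, GD converges to $x_\star$ from almost every point. For learning rates in $(0,1/8]$, it converges to $x^\dagger$ from a neighborhood of $x^\dagger$.*

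## 5 Future Work

It would be useful to have general conditions on a transition layer around $M$ that allow global smoothness and preserve almost sure convergence. Proposition 3 gives one instance, but we do not prove a general result of this kind.

## 6 Conclusion

The escape theorem follows from one estimate for a single gradient step, together with injectivity of the update outside the sharp region. Neither ingredient needs the gradient to be continuous across the boundary of that region, so the simpler proof also applies to a non-empty class of functions.

## References

[1] Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. arXiv:1907.04595.

[2] A. Mohtashami, M. Jaggi, S. U. Stich. Special properties of gradient descent with large learning rates. ICML 2023, PMLR 202:25082–25104. Numbering follows arXiv:2205.15142.

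[3] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915.

[4] K. Ahn, J. Zhang, S. Sra. Understanding the unstable convergence of gradient descent. ICML 2022. arXiv:2204.01050.

[5] A. Crăciun, D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. arXiv:2402.13108.

[6] R. Kleinberg, Y. Li, Y. Yuan. An alternative view: When does SGD escape local minima? arXiv:1802.06175.

[7] X. Yue, M. Nouiehed, R. Al Kontar. SALR: Sharpness-aware learning rate scheduler for improved generalization. arXiv:2011.05348.

## A Proof of Lemma 1

Suppose $u\neq0$, $\langle v,u\rangle\ge\mu\|u\|^2$ and $\|v\|\le\Lambda\|u\|$. Then for every $\eta>0$,

$$(\eta\mu-1)\|u\|\;\le\;\|u-\eta v\|\;\le\;\sqrt{1-2\eta\mu+\eta^2\Lambda^2}\;\|u\|. \tag{2}$$

The lower bound is the triangle inequality, since $\|v\|\ge\mu\|u\|$. The upper bound follows by expanding the square.

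Apply (2) to $v=\nabla f(x)$, with $u=x-x_\star$ outside $M$ and $u=x-x^\dagger$ inside. Since $\gamma L^2\le\mu_\star$ and $\gamma\mu^\dagger>2$, we obtain

$$\|g(x)-x_\star\|\le q\,\|x-x_\star\|\qquad\text{for }x\notin M, \tag{3}$$

$$(\gamma\mu^\dagger-1)\|x-x^\dagger\|\le\|g(x)-x^\dagger\|<Kr\qquad\text{for }x\in M\setminus\{x^\dagger\}. \tag{4}$$

By (3), a trajectory that avoids $M$ converges to $x_\star$.

By (4), a trajectory in $M\setminus\{x^\dagger\}$ moves geometrically away from $x^\dagger$ until it reaches some $y\notin M$, and $\|y-x_\star\|<D+Kr$. If $q=0$, then $g(y)=x_\star$ and we are done. Otherwise (3) and (1) give

$$\|g(y)-x_\star\|<q(D+Kr)\le D-r.$$

The open ball of radius $D-r$ about $x_\star$ is disjoint from $M$. So by (3) the trajectory stays in this ball and converges to $x_\star$. ∎

## B Proof of Theorem 1

*Part 1.* By Lemma 1, a trajectory that does not converge to $x_\star$ satisfies, for some $k\ge0$,

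$$x_0,\dots,x_{k-1}\notin M,\qquad x_k=x^\dagger. \tag{5}$$

If $q=0$, then $g$ sends every point outside $M$ to $x_\star$, so $k=0$ and $x_0=x^\dagger$.

If $q>0$, then $(\gamma L)^2\le\gamma\mu_\star<1$. Hence $g$ is injective outside $M$, because

$$\|g(x)-g(y)\|\ge(1-\gamma L)\|x-y\|\qquad\text{for }x,y\notin M.$$

Reading (5) backwards, $k$ determines $x_{k-1},\dots,x_0$ in turn. So each $k$ accounts for at most one starting point.

*Part 2.* Since $\eta L_g^2\le\mu^\dagger$, (2) shows that a step from a point of $M$ multiplies the distance to $x^\dagger$ by at most $\sqrt{1-\eta\mu^\dagger}<1$. Thus trajectories that stay in $M$ converge to $x^\dagger$, and any ball about $x^\dagger$ contained in $M$ is mapped into itself. ∎

## C Proof of Proposition 2

Suppose such an $M$ exists, with constants $\mu^\dagger,\mu_\star>0$. Put $u=x_\star-x^\dagger$ and

$$h(s)=\langle\nabla f(x^\dagger+su),u\rangle/\|u\|^2.$$

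Then $h$ is continuous and $h(0)=h(1)=0$. For each $s\in(0,1)$, according to whether $x^\dagger+su$ lies in $M$ or not,

$$h(s)\ge\mu^\dagger s>0\qquad\text{or}\qquad h(s)\le-\mu_\star(1-s)<0.$$

By the intermediate value theorem, the same alternative holds throughout $(0,1)$. The first gives $h(1)\ge\mu^\dagger$ and the second gives $h(0)\le-\mu_\star$. Both are contradictions. ∎

The proofs of Theorem 1 and Corollary 1 are now complete. The remaining appendices contain only examples.

## D Discussion about the Shape of $M$

Part 2 of Theorem 1 cannot be extended to all starting points in an arbitrary $M$. Take $d=1$, $x_\star=0$, $x^\dagger=10$ and $M=[7,8]\cup[9,11]$. Let $f$ be continuous, with slope $4(x-10)$ on $M$ and slope $x$ elsewhere. Then (A1)–(A3) hold with $L=\mu_\star=\gamma=1$ and $L_g=\mu^\dagger=4$, since $q=0$ and $r=4\le D$.

For $\eta<1/12$, a step moves points of $[7,8]$ to the right by less than $1$, and multiplies the other points of $[0,9)$ by $1-\eta$. So $[0,9)$ is invariant, and no starting point in $[7,8]$ converges to $x^\dagger$.

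## E Toy Example

For a unit vector $e\in\mathbb R^d$, let

$$f(x)=\min\left\{\tfrac12\|x\|^2,\;20+\tfrac92\|x-8e\|^2\right\}.$$

The second piece attains the minimum exactly on $M=\{x:\|x-9e\|\le2\}$, and we use its gradient there. The minima are $x_\star=0$ and $x^\dagger=8e$. Conditions (A1) and (A2) hold with $L=\mu_\star=1$ and $L_g=\mu^\dagger=9$, while $r=4$ and $D=8$. For $120/121\le\gamma\le1$ we have $q\le1/11$ and $K<9$. Hence $q(D+Kr)\le4=D-r$, which gives (A3).

For $\gamma<1$ in this range, each of the points $8(1-\gamma)^{-k}e$, $k\ge0$, is carried to $x^\dagger$. The exceptional set is therefore infinite. For $\eta\le1/9$, a step from $M$ moves along the segment to $x^\dagger$, so all of $M$ converges to $x^\dagger$.

## F Proof of Proposition 3

First let $d=1$. Define $f$ by $f(0)=0$ and

$$f'(x)=x-7\max\{0,\,1-|x-4|\}.$$

The derivative equals $21-6x$ on $[3,4]$, equals $8x-35$ on $[4,5]$, and equals $x$ outside $I=[3,5]$. So $f$ is $8$-smooth, and its local minima are $x_\star=0$ and $x^\dagger=35/8$. Only the first is global, since $f(x^\dagger)\ge(x^\dagger)^2/2-7>0$. For $\eta\le1/8$, a step from $[4,5]$ multiplies $x-x^\dagger$ by $1-8\eta\in[0,1)$. This proves the claim for small learning rates.

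Now let $\gamma\in[1/2,1]$. We have $g(x)=(1-\gamma)x$ outside $I$, and $g(I)\subset[0,4+3\gamma]$. Since $(1-\gamma)(4+3\gamma)\le11/4$, a trajectory that leaves $I$ lies in $[0,3)$ one step later and converges to $0$. A trajectory that avoids $I$ also converges to $0$.

A failing trajectory therefore first meets $I$ in the compact set $S$ of points whose iterates all stay in $I$. On the two halves of $I$, the map $g$ is affine with slopes $1+6\gamma\ge4$ and $1-8\gamma\le-3$. Since $S\subset I\cap g^{-1}(S)$, its Lebesgue measure satisfies

$$|S|\le\left(\tfrac14+\tfrac13\right)|S|,$$

so $|S|=0$. The failing starting points lie in $S$ if $\gamma=1$, and in $\bigcup_{k\ge0}(1-\gamma)^{-k}S$ otherwise. Both sets are null.

For $d>1$, use $f(x_1)+\frac12\sum_{i\ge2}x_i^2$, where $x_i$ now denotes the $i$-th coordinate. The added coordinates converge to zero at all the learning rates considered. ∎
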